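# The Exact Kurtosis Limit for Two-Stage Monte Carlo with a Given Pilot Size and Asymptotic Cost

Claude

*Autonomous unpublished manuscript*

**Abstract** Hickernell, Jiang, Liu and Owen guarantee the accuracy of a two-stage Monte Carlo algorithm for integrands of bounded kurtosis. This article finds exactly how large that bound can be. Consider all two-stage algorithms that use i.i.d. integrand values, a pilot sample of fixed size $m$, and on average at most $\xi^2\sigma^2/\varepsilon^2+o(\varepsilon^{-2})$ further values as the tolerance $\varepsilon\to0$, for every integrand of finite variance $\sigma^2$. For $\kappa>1$, one of them meets every tolerance with probability $1-\alpha$ on all integrands of kurtosis at most $\kappa$ if and only if an explicit binomial sum is at most $\alpha$. When the inequality is strict, the ordinary Central Limit Theorem rule succeeds once its second sample is given an explicit minimum size. For $m=1000$, $\alpha=5\%$ and inflation factor $1.5$, the limit is $\kappa\approx287$, whereas the earlier guarantee stops at $\kappa\approx9$. The main step is an extremal inequality valid for every sample size: given the variance and a bound on the kurtosis, a two-point distribution maximizes the Laplace transform of the sample variance.

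## 1 Introduction

A Monte Carlo user who does not know the variance of the integrand commonly estimates it from a pilot sample, inflates the estimate, and takes the final sample size from the Central Limit Theorem. Hickernell et al (n.d., 2013) made a version of this procedure rigorous for integrands whose kurtosis is below a threshold. They also tested it on a step function with a narrow spike, and it kept working far beyond that threshold. This leaves open where the true threshold lies, whether some other integrand is harder than the spike, and whether a better use of the pilot sample would raise the threshold.

This article answers all three questions for two-stage algorithms based on i.i.d. sampling, when the pilot size is fixed and the leading term of the expected cost is bounded for all square integrable integrands. The step function is exactly the worst case, and the sample variance is exactly the best pilot statistic. The resulting necessary and sufficient condition is Theorem 5. It rests on Theorem 1, an inequality for the sample variance that is proved by a maximum principle on a space of distributions.

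## 2 Two-Stage (I.I.D.) Monte Carlo in Practice

### 2.1 The Integration Problem and the Class of Algorithms

Let $\boldsymbol X_1,\boldsymbol X_2,\ldots$ be i.i.d. with density $\rho$ on $\mathbb R^d$, and let $Y_i=f(\boldsymbol X_i)$. The quantity sought is $\mu=E(Y_1)$. Write $\sigma^2=\operatorname{var}(Y_1)$ and $\operatorname{kurt}(f)=E(Y_1-\mu)^4/\sigma^4$. For $\kappa\ge1$, the cone $\mathscr F_\kappa$ consists of the constants and all $f\in\mathscr L_4$ with $\operatorname{kurt}(f)\le\kappa$.

A *two-stage algorithm* with pilot size $m\ge2$ receives a tolerance $\varepsilon>0$ and observes $Y_1,\ldots,Y_m$. It then chooses an integer $n\ge0$, observes $n$ further values, and returns an estimate $\hat\mu$. Both $n$ and $\hat\mu$ may be arbitrary measurable functions of $\varepsilon$, the values seen so far, and an independent random seed. The algorithm is *guaranteed on* $\mathscr F_\kappa$ *with uncertainty* $\alpha$ if

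$$\operatorname{Prob}[|\hat\mu-\mu|>\varepsilon]\le\alpha\qquad\text{for all }\varepsilon>0,\ f\in\mathscr F_\kappa. \tag{1}$$

It has *multiplier* $\xi>0$ if

$$\limsup_{\varepsilon\to0}\ \varepsilon^2E(n)\le\xi^2\sigma^2\qquad\text{for all }f\in\mathscr L_2. \tag{2}$$

Condition (2) is imposed outside the cone as well as inside it. Thus the cost is controlled by the size of the integrand even when the assumption on the kurtosis is wrong.

Let $\hat v_m$ be the unbiased sample variance of the pilot sample. The *Central Limit rule* with minimum size $n_0\in\mathbb N$ is

$$n=\max\left(n_0,\left\lceil\frac{\xi^2\hat v_m}{\varepsilon^2}\right\rceil\right),\qquad \hat\mu=\frac1n\sum_{i=m+1}^{m+n}Y_i. \tag{3}$$

It satisfies $E(n)\le n_0+\xi^2\sigma^2/\varepsilon^2$, and hence (2). The usual choice is $\xi=\mathfrak Cz_{\alpha/2}$. Here $\mathfrak C>1$ is an inflation factor, $\Phi$ is the standard Gaussian distribution function, and $\Phi(-z_\alpha)=\alpha$.

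### 2.2 Existing Guarantees

For Gaussian data, the procedure of Stein (1945) takes $\xi$ to be a Student quantile. Its robustness was studied by Ramkaran (1983), among others. The algorithm of Hickernell et al (n.d., 2013) combines Cantelli's inequality with a Berry-Esseen correction. With $\tilde\alpha=1-\sqrt{1-\alpha}$, it has multiplier $\mathfrak Cz_{\tilde\alpha/2}$, and its guarantee covers

$$\kappa\le\kappa_{\max}=\frac{m-3}{m-1}+\frac{\tilde\alpha m}{1-\tilde\alpha}\left(1-\frac1{\mathfrak C^2}\right)^2. \tag{4}$$

Kunsch et al (2019) used medians to show that a pilot size of order $\kappa\log(1/\alpha)$ suffices, and proved that a fixed cost of this order is unavoidable. Their results are sharp up to constants. The explicit choice in their Theorem 2.15 takes about $3000\kappa$ pilot values at $\alpha=5\%$. Catoni (2012) constructed robust variance estimators under a kurtosis bound. Li et al (2026) found exact tail bounds for a single observation under such a bound. Wu and Kawai (2025) survey stopping rules.

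The closest precedent for Theorem 1 concerns a known mean. By the extremal argument of Bennett (1962), the Laplace transform of $(Y_1-\mu)^2$, given its first two moments, is largest when it takes only the value zero and one other value. This bound passes to independent sums; see also Pinelis (2016). The pairing argument of Hoeffding (1963) transfers such bounds to $\hat v_m$, but with a loss. I have not found the exact bound for $\hat v_m$, or the exact kurtosis limit, in the literature.

### 2.3 An Illustrative Step Function

An integrand that takes two values with probabilities $p$ and $1-p$ has kurtosis $1/[p(1-p)]-3$. Define $p_\kappa\in(0,1/2]$ by

$$p_\kappa(1-p_\kappa)=\frac1{\kappa+3}.$$

For any nonconstant integrand put $W=\hat v_m/\sigma^2$. For the step function with $p=p_\kappa$, this ratio is distributed as

$$W_\kappa=(\kappa+3)\frac{K(m-K)}{m(m-1)},\qquad K\sim\operatorname{Binomial}(m,p_\kappa).$$

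Let $\psi(w)=2\Phi(-\sqrt w)$. As $\varepsilon\to0$, the Central Limit Theorem suggests that rule (3) fails on this integrand with probability near

$$\alpha_m(\kappa,\xi):=E[\psi(\xi^2W_\kappa)]=2\sum_{k=0}^m\binom mkp_\kappa^k(1-p_\kappa)^{m-k}\,\Phi\left(-\xi\sqrt{\frac{(\kappa+3)k(m-k)}{m(m-1)}}\right). \tag{5}$$

This sum turns out to govern every two-stage algorithm. It is tied to Laplace transforms by the formula of Craig (1991),

$$\psi(w)=\frac2\pi\int_0^{\pi/2}\exp\left(-\frac w{2\sin^2\theta}\right)\mathrm d\theta,\qquad w\ge0, \tag{6}$$

which also shows that $\psi$ is convex.

## 3 The Least Favorable Integrand for Variance Estimation

### 3.1 The Laplace Transform of the Sample Variance

Let $Q$ be a distribution with finite fourth moment and variance $v>0$. Let $Y,Y',Y_1,\ldots,Y_m$ be independent with distribution $Q$, and define

$$r=\frac{E(Y-Y')^4}{E(Y-Y')^2}=(\operatorname{kurt}(Q)+3)v\ge4v,\qquad H(s,Q)=E\exp\Big(-s\sum_{i<j}(Y_i-Y_j)^2\Big).$$

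The sum in the exponent equals $m(m-1)\hat v_m$. If $Q$ has two atoms, then $r$ is the squared distance between them, and $H(s,Q)$ equals

$$B(s,v,r):=\sum_{k=0}^m\binom mkp^k(1-p)^{m-k}\mathrm e^{-srk(m-k)},\qquad\text{where }p(1-p)=\frac vr. \tag{7}$$

The functions $H$ and $B$ will be compared through a differential equation. Suppose that $Q$ has finite support and mean zero, and consider the tilted distributions

$$Q_{t,u}(\mathrm dy)=\frac{\mathrm e^{ty+uy^2}\,Q(\mathrm dy)}{M(t,u)},\qquad M(t,u)=E\,\mathrm e^{tY+uY^2}.$$

Evolving a distribution by such tilts is an idea familiar from stochastic localization (Eldan, 2013). Any functional of the distribution now becomes a function of $(t,u)$. Letter subscripts on $H,B,M,v,r$ denote partial derivatives, evaluated at $t=u=0$, and

$$\mathcal G=\partial_t^2-m\,\partial_u.$$

Since $\sum_{i<j}(y_i-y_j)^2=m\sum_iy_i^2-(\sum_iy_i)^2$, differentiating under the expectation gives $\partial_s(M^mH)=\mathcal G(M^mH)$. At the origin $M=1$, $M_t=0$ and $M_{tt}=M_u=v$. Therefore

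$$H_s=\mathcal GH-m(m-1)vH. \tag{8}$$

The proof below shows that $B$ is a supersolution of (8). The two calculations that it needs are Lemmas 8 and 9 in the appendix.

**Theorem 1.** *Let $m\ge2$ and $s\ge0$. Every distribution $Q$ with finite fourth moment and positive variance satisfies $H(s,Q)\le B(s,v,r)$. Consequently,*

$$E(\mathrm e^{-sW})\le E(\mathrm e^{-sW_\kappa})\qquad\text{for all nonconstant }f\in\mathscr F_\kappa, \tag{9}$$

*with equality for the step function with $p=p_\kappa$. For $s>0$ the right side is strictly increasing in $\kappa$.*

*Proof.* The right side of (9) is $B(s/[m(m-1)],1,\kappa+3)$, and $B_r>0$ for $s>0$ by Lemma 9. Thus only $H\le B$ needs proof.

For $m=2$, Jensen's inequality with weight $(Y-Y')^2/(2v)$ gives $-H_s\ge2v\mathrm e^{-sr}=-B_s$, which suffices. Assume from now on that $m\ge3$. By approximating $Y$ in $\mathscr L_4$, one may also assume that it takes values in a finite set $\mathcal Y$.

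Consider $\Psi=H-B$ as a function of $s\in[0,s_0]$ and of $Q$ in the simplex of distributions on $\mathcal Y$. The quantity $r$ lies between the smallest and largest squared distances between distinct points of $\mathcal Y$. Hence $v/r\to0$ as $Q$ approaches a point mass, and $\Psi$ extends continuously to point masses with value zero. It also vanishes when $s=0$ and when $Q$ has two atoms.

Suppose that $\Psi$ has a positive maximum. It is attained at some $s>0$ and some $Q$ with at least three atoms. Translate $\mathcal Y$ so that this $Q$ has mean zero. All its tilts lie in the simplex, so at the maximum $\Psi_s\ge0$, $\Psi_u=0$ and $\Psi_{tt}\le0$. It follows that $\Psi_s-\mathcal G\Psi+m(m-1)v\Psi>0$. By (8),

$$R:=B_s-\mathcal GB+m(m-1)vB<0. \tag{10}$$

It will now be shown that $R\ge0$. As in Lemma 8, put

$$g=\frac{E(Y^3)}v,\qquad\omega=r-4v,\qquad\Delta=\omega-g^2>0,\qquad h=\frac{r_t}\Delta.$$

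Since $v_t=vg$, the chain rule gives

$$\mathcal GB=B_v\,\mathcal Gv+B_r\,\mathcal Gr+v^2g^2B_{vv}+2vgh\Delta B_{vr}+h^2\Delta^2B_{rr}. \tag{11}$$

Next apply (8) to the centered two-point distribution with the same $v$ and $r$. Along its tilts $H=B$ and $r$ is constant. By Lemma 8 it has the same value of $\mathcal Gv$ as $Q$, and its value of $g^2$ is $\omega$. Hence

$$B_s+m(m-1)vB=B_v\,\mathcal Gv+v^2\omega B_{vv}. \tag{12}$$

Subtract (11) from (12), and use $B_r>0$ and the bound (20) on $\mathcal Gr$. This yields

$$\frac R\Delta\ge v^2B_{vv}+2gh(B_r-vB_{vr})+h^2\big[(m-1)B_r-\Delta B_{rr}\big].$$

By (21), the expression in square brackets is at least $(m-1)B_r(1-\Delta/\omega)=(m-1)B_rg^2/\omega$. Thus

$$\frac R\Delta\ge v^2B_{vv}+2(B_r-vB_{vr})\,gh+\frac{(m-1)B_r}\omega\,(gh)^2.$$

This quadratic in $gh$ has a positive leading coefficient, and by (22) its discriminant is not positive. So $R\ge0$, contradicting (10). Since $s_0$ was arbitrary, $H\le B$. □

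### 3.2 The Chance of Underestimating the Variance

Cantelli's inequality bounds the lower tail of $\hat v_m$ by a multiple of $1/m$. Theorem 1 gives the exact exponential rate of the worst case.

**Corollary 2.** *Let $\kappa\ge1$ and $0<c<1$. Define $a_c\in(0,p_\kappa)$ by $a_c(1-a_c)=c/(\kappa+3)$, and let*

$$I(a)=a\log\frac a{p_\kappa}+(1-a)\log\frac{1-a}{1-p_\kappa}.$$

*Then $\operatorname{Prob}[\hat v_m\le c\sigma^2]\le(m+1)\mathrm e^{-mI(a_c)}$ for all $m\ge2$ and all nonconstant $f\in\mathscr F_\kappa$. The exponent $I(a_c)$ cannot be increased.*

*Proof.* Let $J(a)=I(a)+\theta a(1-a)$, where $\theta=-I'(a_c)/(1-2a_c)>0$. On $(0,1/2]$ the derivative $J'$ is concave, with $J'(a_c)=0$ and $J'(1/2)\ge0$. So $a_c$ minimizes $J$ on $[0,1/2]$. It also minimizes $J$ on $[0,1]$, because $J(1-a)\ge J(a)$ for $a\le1/2$.

If $K=ma$, then $W_\kappa\ge(\kappa+3)a(1-a)$, and this event has probability at most $\mathrm e^{-mI(a)}$. Markov's inequality and (9), with $s=m\theta/(\kappa+3)$, give

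$$\operatorname{Prob}[W\le c]\le\mathrm e^{m\theta a_c(1-a_c)}(m+1)\mathrm e^{-mJ(a_c)}=(m+1)\mathrm e^{-mI(a_c)}.$$

Conversely, for $0<a<a_c$ and large $m$, one has $\operatorname{Prob}[W_\kappa\le c]\ge\operatorname{Prob}[K\le ma]=\mathrm e^{-mI(a)+o(m)}$. □

## 4 Two-Stage Monte Carlo with the Best Possible Guarantee

### 4.1 Meeting the Error Tolerance

The analysis behind (4) counts every underestimate of $\sigma$ as a failure. A mild underestimate does little harm, however, so it is better to average over the pilot sample. By (6) and (9),

$$E[\psi(\xi^2W)]\le\alpha_m(\kappa,\xi)\qquad\text{for all nonconstant }f\in\mathscr F_\kappa. \tag{13}$$

For the second stage, the Cauchy-Schwarz inequality gives $E|Y_1-\mu|^3\le\sqrt\kappa\,\sigma^3$. Let $\hat\mu$ be the mean of $n\ge1$ new values, and put $b=\varepsilon/\sigma$. The Berry-Esseen inequality (Theorem 7) then implies

$$\operatorname{Prob}\big[|\hat\mu-\mu|>\varepsilon\ \big|\ Y_1,\ldots,Y_m\big]\le\psi(nb^2)+\sqrt{\kappa/n}. \tag{14}$$

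**Theorem 3.** *Fix the following parameters:*

- *a pilot size $m\ge2$,*
- *a kurtosis bound $\kappa\ge1$,*
- *a multiplier $\xi>0$, and*
- *an uncertainty $\alpha\in(0,1)$.*

*a) If $\alpha_m(\kappa,\xi)<\alpha$, then the Central Limit rule (3) satisfies (1) and (2) whenever*

$$n_0\ge\frac\kappa{[\alpha-\alpha_m(\kappa,\xi)]^2}. \tag{15}$$

*b) If $\alpha_m(\kappa,\xi)=\alpha$, add $(\hat v_m/\varepsilon^2)^{7/8}$ inside the ceiling in (3). The modified rule satisfies (1) and (2) for some $n_0$ depending only on the four parameters.*

*Proof.* Constants are integrated exactly, so assume $\sigma>0$. In case a), $nb^2\ge\xi^2W$ and $n\ge n_0$. By (13) and (14), the failure probability is at most $\alpha_m(\kappa,\xi)+\sqrt{\kappa/n_0}\le\alpha$.

In case b), the added term has expectation at most $b^{-7/4}$, so (2) holds. Moreover,

$$nb^2\ge\xi^2W+b^{1/4}W^{7/8}.$$

Since $1\le\psi(nb^2)+b\sqrt n$, the last term in (14) may be replaced by

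$$\min\big(b\sqrt n,\sqrt{\kappa/n}\big)\le\kappa^{1/4}b^{1/2}.$$

The standard formula for the variance of the sample variance reads

$$\operatorname{var}(W)=\frac1m\left(\operatorname{kurt}(f)-\frac{m-3}{m-1}\right). \tag{16}$$

So $E(W)=1$ and $E(W^2)\le\kappa+1$. The event $\{1/4\le W\le4(\kappa+1)\}$ therefore contributes at least $1/2$ to $E(W)$, and has probability at least $1/[8(\kappa+1)]$. Also, $-\psi'$ is bounded below by a positive constant on each compact subset of $(0,\infty)$. Hence, for $b\le1$, the failure probability is at most

$$\alpha-c_0b^{1/4}+\kappa^{1/4}b^{1/2},$$

where $c_0>0$ depends only on $\kappa$ and $\xi$. This is at most $\alpha$ for all $b$ up to some $b_0>0$. For $b>b_0$, Chebyshev's inequality gives (1) if $n_0\ge1/(\alpha b_0^2)$. □

### 4.2 A Lower Bound for All Two-Stage Algorithms

A competing algorithm might use a different pilot statistic, for instance one that is more cautious when few spikes have been seen. Under (2), such a statistic acts as a variance estimator that is never biased upward. The optimality of $\hat v_m$ among unbiased estimators is classical (Halmos, 1946). The next result extends it to this larger class, for exponential loss. The Gaussian integral in the proof is the one that writes a Curie-Weiss measure as a mixture of product measures (see Liggett et al, 2007).

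**Proposition 4.** *Let $Q$ be a distribution and let $T=T(Y_1,\ldots,Y_m)\ge0$. Suppose that $E_{Q'}(T)\le\operatorname{var}(Q')$ for every distribution $Q'$ that is equivalent to $Q$ and has finite variance. Then*

$$E_Q(\mathrm e^{-sT})\ge E_Q(\mathrm e^{-s\hat v_m})\qquad\text{for all }s>0.$$

*Proof.* With $s'=s/(m-1)$,

$$\mathrm e^{-s\hat v_m}=\sqrt{\frac{ms'}\pi}\int_{\mathbb R}\prod_{i=1}^m\mathrm e^{-s'(Y_i-a)^2}\,\mathrm da.$$

Thus the finite measure $\mathrm e^{-s\hat v_m}Q^{\otimes m}$ is a positive mixture of the measures $Q_a^{\otimes m}$, where $Q_a(\mathrm dy)\propto\mathrm e^{-s'(y-a)^2}Q(\mathrm dy)$. Under each of these, $E(T)\le E(\hat v_m)$. Hence $E_Q[\mathrm e^{-s\hat v_m}(\hat v_m-T)]\ge0$. Now take expectations in the tangent line inequality

$$\mathrm e^{-sT}\ge\mathrm e^{-s\hat v_m}\big[1+s(\hat v_m-T)\big].\qquad\square$$

**Theorem 5.** *Let $m\ge2$, $\kappa>1$, $\xi>0$ and $\alpha\in(0,1)$. There is a two-stage algorithm with pilot size $m$ that satisfies the guarantee (1) and the cost bound (2) if and only if*

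$$\alpha_m(\kappa,\xi)\le\alpha.$$

*Proof.* Sufficiency is Theorem 3. For necessity, apply the algorithm to indicator functions, so that the $Y_i$ are Bernoulli variables. Write $E_a$ for expectation when their parameter is $a$.

For a pilot outcome $\boldsymbol y\in\{0,1\}^m$, let $T_\varepsilon(\boldsymbol y)=\varepsilon^2E(n\mid\boldsymbol y)$. This expectation is over the seed only, so it does not depend on $a$. By (2) with $a=1/2$, these finitely many numbers stay bounded as $\varepsilon\to0$. Pass to a sequence of tolerances along which $T_\varepsilon\to T$. Then (2) gives

$$E_a(T)\le\xi^2a(1-a)\qquad\text{for all }a\in[0,1]. \tag{17}$$

Let $p=p_\kappa<1/2$ and $\sigma^2=p(1-p)$. Fix $\delta>0$ and $L\in\mathbb N$, and put

$$a_j=p+2j(1+\delta)\varepsilon,\qquad j=0,\ldots,L.$$

For small $\varepsilon$ these parameters lie in $[p,1/2]$, so the corresponding indicators belong to $\mathscr F_\kappa$. Let $\mathbb P_j$ be the joint distribution of the seed and all observed values under $a_j$. Since $a_j+\varepsilon<a_{j+1}-\varepsilon$,

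$$\mathbb P_j[\hat\mu>a_j+\varepsilon]+\mathbb P_{j+1}[\hat\mu<a_{j+1}-\varepsilon]\ge\int\min(\mathrm d\mathbb P_j,\mathrm d\mathbb P_{j+1}).$$

Let $\pi_j(\boldsymbol y)$ be the probability of the pilot outcome under $a_j$. Let $d_j(n)$ be the total variation distance between $n$ Bernoulli trials with parameter $a_j$ and $n$ with parameter $a_{j+1}$. Summing the last inequality over $j$ and using (1) gives

$$(L+1)\alpha\ge\sum_{j=0}^{L-1}\sum_{\boldsymbol y}\min\big(\pi_j(\boldsymbol y),\pi_{j+1}(\boldsymbol y)\big)\,E\big[1-d_j(n)\mid\boldsymbol y\big]. \tag{18}$$

As $\varepsilon\to0$, uniformly in $n\ge0$,

$$1-d_j(n)\ge\psi\big(n(1+\delta)^2\varepsilon^2/\sigma^2\big)-o(1).$$

For $n\le\varepsilon^{-1/2}$ this holds because $d_j(n)\le2n(1+\delta)\varepsilon=o(1)$. For larger $n$, note that the likelihood ratio is monotone in the number of successes. So $d_j(n)$ is the largest difference between the two binomial distribution functions. By Theorem 7, and since $a_j\to p$, these are uniformly within $o(1)$ of Gaussian distribution functions with common variance $n\sigma^2$ and means $2n(1+\delta)\varepsilon$ apart. The largest difference between those is $1-\psi(n(1+\delta)^2\varepsilon^2/\sigma^2)$, as required.

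Insert this estimate in (18), apply Jensen's inequality to the convex function $\psi$, and let $\varepsilon\to0$. The result is

$$(L+1)\alpha\ge L\,E_p\big[\psi\big((1+\delta)^2T/\sigma^2\big)\big].$$

Letting $L\to\infty$ and $\delta\to0$ gives

$$\alpha\ge E_p[\psi(T/\sigma^2)]. \tag{19}$$

By (17), Proposition 4 applies to $T/\xi^2$. Together with (6), it shows that the right side of (19) is at least $E_p[\psi(\xi^2\hat v_m/\sigma^2)]=\alpha_m(\kappa,\xi)$. □

The last step uses (2) for step functions outside the cone. If (2) is required only on $\mathscr F_\kappa$, then (19) still holds, and $T$ vanishes on the two constant pilot outcomes. In that setting the argument gives the weaker necessary condition $p_\kappa^m+(1-p_\kappa)^m\le\alpha$.

### 4.3 Cost of the Guarantee

By Theorem 1 and (6), $\alpha_m(\kappa,\xi)$ is continuous and strictly increasing in $\kappa$, with limit one. If $\alpha_m(1,\xi)<\alpha$, the equation $\alpha_m(\kappa,\xi)=\alpha$ therefore has a unique root $\kappa_*$. By Theorem 5, this root is the best possible replacement for $\kappa_{\max}$.

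Likewise, if $p_\kappa^m+(1-p_\kappa)^m<\alpha$, the equation has a unique root $\xi_*$. This is the smallest possible multiplier, and it plays the role on $\mathscr F_\kappa$ that the Student quantile plays in Stein's procedure.

**Corollary 6.** *a) For fixed $\kappa>1$ and $\alpha\in(0,1)$, as $m\to\infty$,*

$$\xi_*^2=z_{\alpha/2}^2\left[1+\frac{(1+z_{\alpha/2}^2)(\kappa-1)}{4m}+O(m^{-3/2})\right].$$

*b) Fix $\alpha\in(0,1)$ and $\mathfrak C>1$, and let $\xi=\mathfrak Cz_{\alpha/2}$. Then $\kappa_*/m\to1/\lambda$ as $m\to\infty$, where $\lambda$ is the unique solution of*

$$\frac2\pi\int_0^{\pi/2}\exp\left[-\lambda\left(1-\mathrm e^{-\xi^2/(2\lambda\sin^2\theta)}\right)\right]\mathrm d\theta=\alpha.$$

*If then $\alpha\to0$ with $\mathfrak C$ fixed, $1/\lambda\sim\varrho/\log(1/\alpha)$, where $\varrho\in(0,1)$ solves $\varrho=1-\mathrm e^{-\mathfrak C^2\varrho}$.*

*Proof.* For a), binomial moment bounds give $E|W_\kappa-1|^3=O(m^{-3/2})$. For $\xi$ near $z_{\alpha/2}$, the function $w\mapsto\psi(\xi^2w)$ differs from its quadratic Taylor polynomial at $w=1$ by $O(|w-1|^3)$ on all of $[0,\infty)$. So by (16),

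$$\alpha_m(\kappa,\xi)=\psi(\xi^2)+\frac{\xi^4\psi''(\xi^2)(\kappa-1)}{2m}+O(m^{-3/2}).$$

Solve for $\xi^2$, using $\psi''(w)/\psi'(w)=-(1+w)/(2w)$.

For b), take $\kappa=m/\lambda'$ with $\lambda'>0$ fixed. Then $\lambda'W_\kappa$ converges in distribution to a Poisson variable with mean $\lambda'$. By (6), $\alpha_m(\kappa,\xi)$ tends to the left side of the displayed equation with $\lambda'$ in place of $\lambda$. As a function of $\lambda'$, this decreases strictly from $1$ to $\psi(\xi^2)<\alpha$. The first claim follows by monotonicity in $\kappa$.

Finally, let $\ell=\log(1/\alpha)\to\infty$, so that $\xi^2\sim2\mathfrak C^2\ell$. At $\lambda'=\ell/\varrho'$, the logarithm of the integral is determined to leading order by $\theta$ near $\pi/2$. It is asymptotic to $-\ell(1-\mathrm e^{-\mathfrak C^2\varrho'})/\varrho'$. The coefficient of $-\ell$ decreases strictly in $\varrho'$ and equals one at $\varrho$, which gives the second claim. □

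In comparison, (4) requires $\mathfrak C^2-1$ to be at least of order $m^{-1/2}$ for fixed $\kappa>1$. It also gives a limit for $\kappa_{\max}/m$ that vanishes linearly with $\alpha$.

## 5 Numerical Examples

Take the parameters used by Hickernell et al (n.d.), namely $m=1000$, $\alpha=5\%$ and $\mathfrak C=1.5$, so that $\xi=\mathfrak Cz_{\alpha/2}\approx2.94$. Table 1 lists rounded values of (5) and (15). They are illustrations and are not used in the proofs.

**Table 1** The sum (5) and a sufficient minimum size for rule (3).

| $\kappa$ | 9 | 100 | 200 | 287 |
|---|---|---|---|---|
| $\alpha_m(\kappa,\xi)$ | 0.0036 | 0.0092 | 0.024 | 0.050 |
| $n_0$ from (15) | $4.2\times10^3$ | $6.0\times10^4$ | $3.0\times10^5$ | – |

Thus $\kappa_*\approx287$, while (4) gives $\kappa_{\max}\approx9.0$ with the larger multiplier $3.35$. This is consistent with their experiment, which reports 99.5% success on a step function of kurtosis about 198 and 85.8% on one of kurtosis about 498.

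One may instead keep $\kappa=9$. Corollary 6 then indicates that an inflation factor near $1.005$ is enough. This divides the leading term of their cost by about $2.9$.

These gains concern small tolerances. The minimum size (15) can be much larger than $m$, and it grows without bound as $\kappa$ approaches $\kappa_*$. It has no effect once $\xi^2\hat v_m/\varepsilon^2$ exceeds it.

## 6 Questions

Three problems are left open.

- What is the smallest $n_0$ for which rule (3) is guaranteed? The bound (15) is not claimed to be sharp.
- What is the kurtosis limit if the cost bound (2) is imposed only on the cone? For the parameters of Section 5, Theorem 3 and the remark after Theorem 5 place it between about 287 and 333.
- What replaces the sum (5) for algorithms with three or more stages?

## 7 Appendix of Auxiliary Results

**Theorem 7 (Berry-Esseen Inequality).** *(Shevtsova, 2011) Let $Y_1,\ldots,Y_n$ be i.i.d. with mean $\mu$, variance $\sigma^2>0$ and finite third moment. For every real $x$,*

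$$\left|\operatorname{Prob}\left[\frac1{\sigma\sqrt n}\sum_{i=1}^n(Y_i-\mu)\le x\right]-\Phi(x)\right|\le0.4748\,\frac{E|Y_1-\mu|^3}{\sigma^3\sqrt n}.$$

**Lemma 8.** *Let $Q$ have mean zero, finite support and at least two atoms. In the notation of Section 3.1, put $g=E(Y^3)/v$ and $\Delta=r-4v-g^2$. Then*

$$v_t=vg,\qquad\mathcal Gv=(4m-6)v^2-(m-1)rv.$$

*If $Q$ has two atoms, then $\Delta=0$. Otherwise $\Delta>0$, and with $h=r_t/\Delta$,*

$$\mathcal Gr\le-\Delta\big[(m-1)h^2+2gh\big]. \tag{20}$$

*Proof.* Write $\mu_j=E(Y^j)$, so that $rv=\mu_4+3v^2$. Differentiation gives $v_t=\mu_3$, $v_{tt}=\mu_4-3v^2$ and $v_u=\mu_4-v^2$. These yield the first two formulas.

Let $D=Y-Y'$, $\Sigma=Y+Y'$ and $\Pi=YY'$. A tilde marks moments under the probability measure with density $D^2/(2v)$ relative to $Q\otimes Q$. Expanding the products and using $\mu_1=0$ gives

$$\tilde E(D^2)=r,\qquad\tilde E(\Sigma)=g,\qquad\tilde E(\Sigma^2)=r-4v,\qquad\tilde E(\Pi)=-v,$$

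$$\tilde E(\Sigma\Pi)=-\mu_3,\qquad\tilde E(\Pi^2)=\mu_4-\frac{\mu_3^2}v,\qquad\tilde E(D^2\Pi)=-4\mu_4+\frac{3\mu_3^2}v.$$

Since $v\Delta=\mu_4-v^2-\mu_3^2/v$, it follows that

$$\widetilde{\operatorname{var}}(\Sigma)=\Delta,\qquad\widetilde{\operatorname{var}}(\Pi)=v\Delta,\qquad\widetilde{\operatorname{cov}}(\Sigma,\Pi)=0,\qquad\widetilde{\operatorname{cov}}(D^2,\Pi)=-3v\Delta.$$

In particular, $\Delta=0$ exactly when all pairs of distinct atoms have the same sum, that is, when there are only two atoms. Assume now that $\Delta>0$.

Because $Y^2+Y'^2=D^2+2\Pi$, the value of $r$ for $Q_{t,u}$ is

$$\frac{\tilde E\big[D^2\,\mathrm e^{t\Sigma+u(D^2+2\Pi)}\big]}{\tilde E\big[\mathrm e^{t\Sigma+u(D^2+2\Pi)}\big]}.$$

Put $\Lambda=\widetilde{\operatorname{var}}(D^2)$. Using $\Sigma^2=D^2+4\Pi$, one obtains

$$\begin{aligned}
r_t&=\widetilde{\operatorname{cov}}(D^2,\Sigma)=h\Delta,\\
r_{tt}&=\widetilde{\operatorname{cov}}(D^2,\Sigma^2)-2gr_t=\Lambda-12v\Delta-2gh\Delta,\\
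r_u&=\widetilde{\operatorname{cov}}(D^2,D^2+2\Pi)=\Lambda-6v\Delta.
\end{aligned}$$

Projecting $D^2$ onto the uncorrelated variables $\Sigma$ and $\Pi$ shows that $\Lambda\ge h^2\Delta+9v\Delta$. Therefore

$$\mathcal Gr=-(m-1)\Lambda+(6m-12)v\Delta-2gh\Delta\le-\Delta\big[(m-1)h^2+2gh+3(m+1)v\big],$$

which implies (20). □

**Lemma 9.** *Let $m\ge2$, $s>0$ and $0<4v\le r$. The function $B$ in (7) is smooth, and $B_r>0$. If $m\ge3$, then also*

$$(r-4v)B_{rr}\le(m-1)B_r, \tag{21}$$

$$(r-4v)(B_r-vB_{vr})^2\le(m-1)v^2B_rB_{vv}. \tag{22}$$

*Proof.* Write $B=F_m(\beta,\eta)$, where $\beta=sr$ and $\eta=1-4v/r=(1-2p)^2\in[0,1)$. Let $Z$ be Gaussian with mean zero and variance $\beta/2$, and put $C=\cosh Z$ and $S=\sinh Z$. Since $4k(m-k)=m^2-(m-2k)^2$,

$$F_m=\mathrm e^{-\beta m^2/4}E\big[(C+(1-2p)S)^m\big]=\mathrm e^{-\beta m^2/4}\sum_{0\le j\le m/2}\binom m{2j}E\big(C^{m-2j}S^{2j}\big)\,\eta^j. \tag{23}$$

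So $F_m$ is a polynomial in $\eta$ with nonnegative coefficients that are smooth in $\beta$. Also $F_0=F_1=1$.

Next differentiate (7) in $\beta$. The identities

$$k(m-k)\binom mk=m(m-1)\binom{m-2}{k-1},\qquad k(m-k)=(k-1)(m-1-k)+m-1$$

give

$$\partial_\beta F_m=-\frac{1-\eta}4N_m,\qquad N_m:=m(m-1)\,\mathrm e^{-(m-1)\beta}F_{m-2}>0. \tag{24}$$

Set $N_0=N_1=0$, and define

$$P_m=4\,\partial_\eta F_m-\beta N_m.$$

The chain rule and (24) yield

$$\begin{gathered}
B_r=\frac v{r^2}P_m,\qquad B_{vv}=\frac{16}{r^2}\,\partial_\eta^2F_m,\qquad B_r-vB_{vr}=\frac{4v^2}{r^3}\,\partial_\eta P_m,\\
B_{rr}=\frac v{r^3}\big[\beta\,\partial_\beta P_m-2P_m+(1-\eta)\,\partial_\eta P_m\big].
\end{gathered} \tag{25}$$

Three estimates for $P_m$ complete the proof.

*A lower bound for $P_m$.* Let $0\le2j\le m-2$, and put $G=C^{m-2-2j}S^{2j}\ge0$. Use $S^2\ge ZS$, then Gaussian integration by parts, and then $S^2/C\ge C-1\ge Z^2/2$:

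$$\begin{aligned}
E(GS^2)\ge E(ZGS)&=\frac\beta2E\left[G\left\{(2j+1)C+(m-2-2j)\frac{S^2}C\right\}\right]\\
&\ge\frac\beta2\left[(2j+1)E(G)+\frac{m-1}2E(Z^2G)\right].
\end{aligned}$$

Since $Z\coth Z\ge1$ and $Z\tanh Z\ge0$, one has $Z\,\mathrm dG/\mathrm dZ\ge2jG$. A second integration by parts therefore gives $E(Z^2G)\ge(\beta/2)(2j+1)E(G)$. Hence

$$\frac2{2j+1}E(GS^2)\ge\left(\beta+\frac{m-1}4\beta^2\right)E(G).$$

By (23) and (24), the coefficients of $\eta^j$ in $4\,\partial_\eta F_m$ and in $N_m$ are respectively $\frac2{2j+1}E(GS^2)$ and $E(G)$, each multiplied by $m(m-1)\binom{m-2}{2j}\mathrm e^{-\beta m^2/4}$. Thus, coefficient by coefficient,

$$P_m\ge\frac{m-1}4\beta^2N_m\qquad\text{for }m\ge2. \tag{26}$$

In particular $B_r>0$.

*The derivative in $\eta$.* By (26), $P_m$ has nonnegative coefficients, and its degree is at most $m/2-1$. The coefficients of $N_m$ are also nonnegative. Therefore

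$$0\le\partial_\eta P_m\le4\,\partial_\eta^2F_m,\qquad\eta\,\partial_\eta P_m\le\left(\frac m2-1\right)P_m. \tag{27}$$

By (25), inequality (22) is equivalent to

$$\frac vr\,\eta\,(\partial_\eta P_m)^2\le(m-1)P_m\,\partial_\eta^2F_m.$$

This follows from (27), since $v/r\le1/4$.

*The derivative in $\beta$.* Applying (24) for $m$ and for $m-2$ gives

$$\begin{aligned}
\partial_\beta P_m&=-(1-\eta)\,\partial_\eta N_m-\beta\,\partial_\beta N_m\\
&=(m-1)\beta N_m-\frac{1-\eta}4\,m(m-1)\,\mathrm e^{-(m-1)\beta}P_{m-2}.
\end{aligned}$$

Here $P_{m-2}\ge0$, by (26) or because $P_0=P_1=0$. Using (26) once more gives $\beta\,\partial_\beta P_m\le4P_m$. With (25) and (27), this yields

$$(r-4v)B_{rr}\le\left[2\eta+(1-\eta)\left(\frac m2-1\right)\right]B_r.$$

For $m\ge3$ the factor in brackets is at most $m-1$, which proves (21). □

## References

Bennett G (1962) Probability inequalities for the sum of independent random variables. J Amer Statist Assoc 57:33–45

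Catoni O (2012) Challenging the empirical mean and empirical variance: a deviation study. Ann Inst Henri Poincaré Probab Stat 48:1148–1185

Craig JW (1991) A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. In: Proc IEEE MILCOM '91, pp 571–575

Eldan R (2013) Thin shell implies spectral gap up to polylog via a stochastic localization scheme. Geom Funct Anal 23:532–569

Halmos PR (1946) The theory of unbiased estimation. Ann Math Statist 17:34–43

Hickernell FJ, Jiang L, Liu Y, Owen A (n.d.) Monte Carlo algorithms where the integrand size is unknown. Manuscript

Hickernell FJ, Jiang L, Liu Y, Owen A (2013) Guaranteed conservative fixed width confidence intervals via Monte Carlo sampling. In: Monte Carlo and Quasi-Monte Carlo Methods 2012, Springer, pp 105–128. arXiv:1208.4318

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. J Amer Statist Assoc 58:13–30

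Kunsch RJ, Novak E, Rudolf D (2019) Solvable integration problems and optimal sample size selection. J Complexity 53:40–67. arXiv:1805.08637

Li X, Han A, Jiang J, Gao J (2026) The exact worst-case tail probability under bounded kurtosis. arXiv:2607.05226

Liggett TM, Steif JE, Tóth B (2007) Statistical mechanical systems on complete graphs, infinite exchangeability, finite extensions and a discrete finite moment problem. Ann Probab 35:867–914

Pinelis I (2016) Optimal binomial, Poisson, and normal left-tail domination for sums of nonnegative random variables. Electron J Probab 21

Ramkaran (1983) The robustness of Stein's two-stage procedure. Ann Statist 11:1251–1256

Shevtsova I (2011) On the absolute constants in the Berry-Esseen type inequalities for identically distributed summands. arXiv:1111.6554

Stein C (1945) A two-sample test for a linear hypothesis whose power is independent of the variance. Ann Math Statist 16:243–258

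Wu J, Kawai R (2025) Stopping rules for Monte Carlo methods: a review. arXiv:2510.22688
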